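# Sampling Weakly Dependent Targets with $(\log d)^{O(\log\log d)}$ Evaluations of a Uniformly Accurate Masked Diffusion Model

Claude

*Autonomous unpublished manuscript*

## Abstract

One evaluation of a masked diffusion model gives the conditional marginal of every masked token, but not their joint law. Dependence-aware samplers reduce sequential depth, yet on densely interacting targets their known guarantees need polynomially many evaluations in the length $d$. We reach total variation error $\varepsilon$ over $S$ symbols with $\exp(O((\log\log(dS/\varepsilon))^2))$ evaluations in total, provided the model's log-probabilities are uniformly accurate to inverse-polynomial precision. The bound holds in two settings. The first is ferromagnetic Ising models with bounded couplings and bounded susceptibility, on any unknown graph and with any external fields. The second is targets whose interactions are summable at every order, given a partition prediction that separates dependent tokens. In contrast, on one such Ising model, every policy that only unmasks tokens from their conditional marginals needs $\Omega(d^{1/3})$ steps. Our sampler remasks tokens to cancel its own unwanted correlations, doubling its order of accuracy at each stage.

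## 1 Introduction

Masked diffusion models predict all masked tokens in one forward pass, which suggests that $d$ tokens could be generated with far fewer than $d$ passes. The obstacle is that tokens drawn from one pass are conditionally independent. General analyses of unmasking schedules (Chen et al., 2026; Dmitriev et al., 2026a) and of remasking (Dmitriev et al., 2026b) bound the number of passes by versions of the total correlation. These quantities are $\Theta(d)$ even for independent pairs of correlated spins.

Anonymous (2026) proposes to supply the sampler with a predicted partition that groups dependent tokens. That work constructs such predictions for ferromagnets with bounded susceptibility and for stable neural predictors. It reduces query depth, but its bound on the total number of evaluations is at least $d$. The same holds for the $\widetilde O(\sqrt d)$-round sampler of Anari et al. (2025).

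Smaller totals are known for sparse dependence. Markov chains admit logarithmic or shorter schedules (Wen et al., 2026). For hidden forests and uniformly accurate scores, Kawata et al. (2026) obtain a sublinear total with exponent above $2/3$. Gibbs correctors are polylogarithmic in $1/\varepsilon$ but polynomial in $d$ (Liang et al., 2026). When every token interacts weakly with many others, there may be no small separators and no large independent sets to exploit. This leads to our question:

*How few evaluations suffice when dependence is bounded per token but dense?*

We show that the answer is almost polylogarithmic. We make three contributions.

1. **A sampler that cancels its own correlations.** Consider a block of tokens whose interactions, summed per token, are small. With uniformly accurate scores, Algorithm 1 samples the block with error $2^{-\Omega(L)}$ per token using $L^{O(\log L)}$ evaluations, up to factors of $\log S$. The count does not depend on the size of the block (Theorem 1).
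2. **Total evaluation bounds and a separation.** Targets with summable interactions split into few such blocks. Given this partition, $(\log d)^{O(\log\log d)}$ evaluations give inverse-polynomial error over polynomial vocabularies (Corollary 1). Unmasking alone needs $\Omega(d^{1/3})$ steps on a high-temperature ferromagnet, even for randomized adaptive policies that know the target (Proposition 1).
3. **Applications to Ising models and neural predictors.** For ferromagnets with bounded couplings and susceptibility, the sampler finds its own partition and needs no degree bound (Theorem 2). For analytic networks with bounded depth and bounded mixing weights, a suitable partition always exists (Theorem 3).

The closest result in spirit is the $d^{o(1)}$ gradient-query sampler for well-conditioned log-concave densities (OpenAI, 2026), whose oracle accepts real inputs. Our construction draws on weak-error extrapolation (Talay & Tubaro, 1990), modified equations (Abdulle et al., 2012), Bernoulli factories (Nacu & Peres, 2005), localization (Chen & Eldan, 2022), and Taylor approximation in a zero-free disc (Barvinok, 2016). We bound the error of the output law after averaging over internal randomness, a distinction studied by Wu (2026).

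## 2 Masked Diffusion Models and Separating Partitions

### 2.1 Masked diffusion models

**Notation.** Let $\mathcal V=[S]$ with $S\ge2$, and let $\overline{\mathcal V}=\mathcal V\cup\{\mathtt{MASK}\}$. A state $x\in\overline{\mathcal V}^d$ has visible positions $U(x)$ and masked positions $M(x)$. Writing token $a$ at position $j$ gives $x\odot_j a$. The target $X\sim q_0$ has full support on $\mathcal V^d$. Put $G_0(x)=\log\Pr(X_{U(x)}=x_{U(x)})$. The conditional marginals then satisfy
$$\log p_j(a\mid x)=G_0(x\odot_j a)-G_0(x),\qquad j\in M(x).$$
The discrete score is $p_j$ times a known function of time, so we work with $p_j$.

**Cost.** An *evaluation* submits one state $x$ and returns estimates $\widehat p_j(\cdot\mid x)$ for all $j\in M(x)$. Every evaluation is counted, including those that could run in parallel. Other computation is not charged. The letters $C,c$ denote positive constants that may change between occurrences. For $\varepsilon\in(0,1/8]$, write
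$$Q=\exp\big(C(\log\log(dS/\varepsilon))^2\big).\tag{1}$$

### 2.2 Assumptions: score accuracy and summable interactions

**Assumption 2.1 (Uniform score accuracy).** For all $x$, $j\in M(x)$ and $a\in\mathcal V$, we have $|\log\widehat p_j(a\mid x)-\log p_j(a\mid x)|\le\delta$.

This is stronger than the average-case condition of Anonymous (2026). We need it because our queries do not follow the masked data distribution.

For $G:\overline{\mathcal V}^d\to\mathbb R$ and $A\subseteq U(x)$, define
$$\Delta_AG(x)=\sum_{D\subseteq A}(-1)^{|D|}\,G(x\text{ with }D\text{ masked}),\qquad I_A(G)=\max_{x:\,A\subseteq U(x)}|\Delta_AG(x)|.$$
For a pair, $I_{\{i,j\}}(G_0)$ is the largest change in $\log p_j$ caused by revealing position $i$. Larger sets measure interactions of higher order.

**Assumption 2.2 (Summable interactions).** There are $\chi\ge1$ and $G$ with $\|G-G_0\|_\infty\le\delta$ such that
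$$\sum_{A\ni i,\ |A|=k}I_A(G)\le\chi^{k-1}\qquad\text{for all }i\text{ and all }k\ge2.$$

This allows every token to interact with every other token, and it allows total correlation $\Theta(d)$.

**Weak blocks.** Let $B\subseteq M(x)$. For $A\subseteq B$ and $y\in\mathcal V^A$, let $F_A(y)$ be the value of $\Delta_AG$ at the state obtained by writing $y$ into $x$. We call $B$ *$\alpha$-weak at $x$* if, for some $G$ with $\|G-G_0\|_\infty\le\delta$,
$$\max_{i\in B}\ \sum_{A\subseteq B:\ i\in A,\ |A|\ge2}10^{|A|}\|F_A\|_\infty\le\alpha.\tag{2}$$
A partition is *$\alpha$-separating* if each block is $\alpha$-weak at every state where it is fully masked. Such a prediction puts strongly dependent tokens in different blocks, and it places no limit on block size.

Weakness alone does not justify independent sampling. A block of $n$ tokens can have total correlation of order $n\alpha^2$, which is $n^{1-o(1)}$ at our value of $\alpha$ when $n$ is polynomial in $d$.

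## 3 Sampling with Separating Partitions

Section 3.1 describes the sampler for one weak block. Section 3.2 states its guarantee and compares it with unmasking.

### 3.1 Algorithm

We generate many weak noisy observations of a sample of the block, and then decode them. To generate one observation, it suffices to build a bounded random vector with prescribed joint cumulants. Only cumulants of distinct coordinates matter. For nonempty $T\subseteq B$, let $\kappa_T(w)$ be the joint cumulant of $(w_j)_{j\in T}$.

**Response protocols.** Given a random vector $w$, a *response protocol* produces vectors $\xi$ and $\psi$. The coordinates of $\xi$ are independent and centered, and
$$\kappa_T(\xi+c\psi)=c\,\kappa_T(w)+O(c^2).$$
This identity holds through order $L$ in the interactions. The scalar $c$ may be negative, so correlations can be subtracted as well as added.

The key point is that $w$ may itself be the output of an earlier protocol. Appendix B constructs protocols $\mathsf R_1,\mathsf R_2,\dots$ such that $\mathsf R_1$ handles functions of the target tokens, and $\mathsf R_{k+1}$ handles functions of the record of $\mathsf R_k$.

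**Cancellation.** Let $\varphi_0,\dots,\varphi_L$ be the Lagrange polynomials for the nodes $0=s_0<\dots<s_L\le1$ of Lemma 2. Put $r_a(c)=c\varphi_a'(0)-\varphi_a(c)$. Interpolation in $c$ gives, again through order $L$,
$$c\,\kappa_T(w)=\kappa_T(\xi+c\psi)+\sum_{a=1}^Lr_a(c)\,\kappa_T(\xi+s_a\psi).\tag{3}$$
One run supplies the first term on the right. The other terms are tasks of the same form as the left side, with coefficients $O(c^2)$. After $K=\lceil\log_2(L+1)\rceil$ stages, the remaining coefficients have order greater than $L$.

Set $\eta=1/(32L^6)$ and $\tau=\gamma\eta$, where $\gamma=L^{-O(\log L)}$ is fixed in Appendix B.5.

> **Algorithm 1** Block Sampling by Cumulant Cancellation
>
> **Input:** state $x$, block $B\subseteq M(x)$, order $L$. **Output:** tokens for $B$.
>
> 1. Set $\rho_j\leftarrow\widehat p_j(\cdot\mid x)$ for $j\in B$.
> 2. For each bit $f:\mathcal V\to\{\pm1\}$ of the token index, repeat $\lceil2L/\tau^2\rceil$ times:
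>    1. Set $V\leftarrow0$. Create the level-$0$ tasks $(s_af,\varphi_a(\eta))$, $1\le a\le L$.
>    2. For $k=0,\dots,K-1$ and each level-$k$ task $(w,c)$:
>       - Run a fresh copy of $\mathsf R_{k+1}$ for $w$, built from the current $\rho$. Add $\xi+c\psi$ to $V$.
>       - Create the level-$(k+1)$ tasks $(\xi+s_a\psi,r_a(c))$, $1\le a\le L$. In these tasks, $\xi$ and $\psi$ denote functions of the record of $\mathsf R_{k+1}$.
>    3. Draw independent signs $Y_j$ with means $\gamma V_j$.
>    4. Update $\rho_j(a)\propto\rho_j(a)(1+\tau Y_jf(a))$.
> 3. Decode each bit of each token by the majority of its signs $Y_j$.

### 3.2 Theoretical guarantee of Algorithm 1

**Theorem 1 (Accuracy and complexity).** *There are absolute constants $C_1,L_0$ with the following property. Let $L\ge L_0$ be an integer, $Q_L=L^{C_1\log L}$ and $\bar s=\lceil\log_2S\rceil$. Suppose Assumption 2.1 holds and $B$ is $Q_L^{-1}$-weak at $x$. Then Algorithm 1 always makes at most $\bar sQ_L$ evaluations. Its output is within total variation distance*
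$$\bar s\,|B|\,\big(2^{-L/2}+Q_L\delta\big)$$
*of the law of $X_B$ given the visible tokens of $x$.*

The proof is in Appendix B. Revealing the blocks of a partition one after another gives the following result, proved in Appendix C.

**Corollary 1.** *Suppose Assumptions 2.1 and 2.2 hold, and let $L=\lceil C\log(dS/\varepsilon)\rceil$. There is a $Q_L^{-1}$-separating partition with $O(\chi Q_L\log(2d))$ blocks, which depends only on $G$ and $L$. Given any such partition, we can sample with at most $\chi Q$ evaluations and*
$$\mathrm{TV}(p_{\rm alg},q_0)\le\varepsilon+dQ\delta.$$

An Ising example shows that choosing which tokens to reveal cannot achieve such a bound. An *$N$-step unmasking policy* chooses a set of masked positions at each step, using the history, its own randomness and full knowledge of $q_0$. It fills them independently from their exact marginals given all visible tokens. It never changes a token, and it finishes within $N$ steps.

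**Proposition 1 (Unmasking needs polynomially many steps).** *For all large $d$, there is a zero-field ferromagnet on $d$ spins, with couplings and susceptibility bounded by absolute constants, on which every unmasking policy with $N\le cd^{1/3}$ steps has total variation error at least $1/2$.*

The proof is in Appendix D. Theorem 2 below samples the same target with $(\log d)^{O(\log\log d)}$ evaluations of the same denoiser.

## 4 Existence and Construction of Separating Partitions

We now treat the two applications considered by Anonymous (2026).

### 4.1 Ferromagnetic Ising models on unknown graphs

Let $q_0(\sigma)\propto\exp(\frac12\sigma^\top J\sigma+h^\top\sigma)$ on $\{\pm1\}^d$. The matrix $J$ is symmetric with zero diagonal, and $h\in\mathbb R^d$ is arbitrary.

**Assumption 4.1 (Bounded couplings and susceptibility).** We have $0\le J_{ij}\le\bar J$ and $\max_i\sum_j\mathbb E_{h=0}[\sigma_i\sigma_j]\le\chi$. The sampler knows only the two bounds $\bar J$ and $\chi$.

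**Construction of the partition.** A few evaluations at random states identify the large couplings. We color the graph of these couplings and split each color class at random. Each resulting block is weak once its complement is visible. We then run random-block Gibbs sampling, with Algorithm 1 performing each update.

**Theorem 2 (Ferromagnets without predictions).** *Under Assumptions 2.1 and 4.1, this sampler makes at most $Q$ evaluations, including preprocessing, and has total variation error at most $\varepsilon+dQ\delta$. Here the constant in (1) depends only on $\chi$ and $\bar J$.*

The proof is in Appendix E.

**Remark 1 (Dense graphs).** On a known graph of bounded degree, Gibbs sampling on color classes needs only a constant number of evaluations per sweep. The content of Theorem 2 lies in unbounded degree. There the sampler receives $O(dQ)$ numbers, while the model can have $\binom d2$ unrelated couplings.

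### 4.2 Masked language models

**Assumption 4.2 (Regular network).** For some $\Lambda\ge1$, the values $\log\widehat p_j(a\mid x)$ are distinct nodes of a scalar circuit of depth at most $\Lambda$. Each position has at most $\Lambda$ input nodes, which are functions of its token with values in $[-1,1]$. Every other node is a weighted sum of terms, each a smooth function $\Phi$ of at most $\Lambda$ distinct earlier nodes. Moreover:

1. For every nonzero multi-index $\mathbf k$, we have $|\partial^{\mathbf k}\Phi|\le\mathbf k!\,\Lambda^{|\mathbf k|}$ at all arguments that arise as the input nodes range over $[-1,1]$.
2. The absolute weights in each node sum to at most $\Lambda$. The absolute weights of all terms that use any given node also sum to at most $\Lambda$.

This covers transformers with bounded depth, width, vocabulary and parameters, analytic activations such as GELU or SiLU, and stabilized normalization. Attention is the ratio of $\sum_jW_{ij}e^{\langle q_i,k_j\rangle}v_j$ and $\sum_jW_{ij}e^{\langle q_i,k_j\rangle}$, where $W$ is the row-stochastic matrix of positional weights. Condition 2 requires bounded column sums of $W$. This holds for full bidirectional attention, where $W_{ij}=1/d$, and for sliding windows.

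**Theorem 3 (Regular masked language models).** *Under Assumptions 2.1 and 4.2, there is a partition, depending only on the network and $\varepsilon$, with which we can sample using $O_{\Lambda,S}(Q)$ evaluations and total variation error at most $\varepsilon+d^2Q\delta$.*

The proof is in Appendix F.

**Remark 2 (Limitations).** We do not bound the offline time needed to find the partitions in Corollary 1 and Theorem 3. The constant in Theorem 3 grows rapidly with $\Lambda$. The constants in Theorem 1 are also very large, so Algorithm 1 is not a practical decoder.

## 5 Conclusion and Future Work

With uniformly accurate scores, dense but summable dependence can be handled with almost polylogarithmically many evaluations. A prediction that separates dependent tokens suffices in general, and ferromagnets with bounded couplings and susceptibility need no prediction. Unmasking alone can require polynomially many steps on these ferromagnets.

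We do not know whether a polylogarithmic bound holds, since each of our $\log L$ stages costs a factor $\mathrm{poly}(L)$. We also do not know whether our bound survives under average-case score error, or under a bound on pairwise sensitivity alone.

## A Technical Lemmas

Consider finitely many items $g$, each with a weight $a_g\ge0$ and a nonempty support $A_g\subseteq[n]$. A set of items is *connected* if the intersection graph of their supports is connected. For $\vartheta\le1/2$,
$$\max_i\sum_{g:\,i\in A_g}(3/2)^{|A_g|}a_g\le\vartheta\quad\Longrightarrow\quad\max_i\sum_{\mathcal C\text{ connected, covering }i}\ \prod_{g\in\mathcal C}a_g\le\vartheta.\tag{4}$$
To see this, induct on the largest allowed size of $\mathcal C$. Remove one item $g$ covering $i$. The remaining components have disjoint supports, and each meets $A_g$. The sum is therefore at most $\sum_{g:\,i\in A_g}a_g(1+\vartheta)^{|A_g|}\le\vartheta$.

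The next lemma is a form of Dobrushin's inductive criterion.

**Lemma 1 (Zero-freeness).** *Let $z_1,\dots,z_n$ be independent. Take finitely many complex functions $g(z_{A_g})$, divided into groups so that the supports in each group share a site. Suppose $\sum_{g:\,i\in A_g}3^{|A_g|}\|g\|_\infty\le1/2$ for every $i$. Then*
$$Z=\mathbb E\prod_{\text{groups}}\Big(1+\sum_{g\in\text{group}}g\Big)$$
*has a logarithm with $|\log Z|\le n\log2$. This logarithm is real when the functions are real, and analytic in any parameter on which they depend analytically.*

*Proof.* Let $Z_D$ retain only the functions supported in $D$. We prove by induction on $|D|$ that $|Z_D/Z_{D\setminus i}-1|\le1/2$ for $i\in D$.

Expand the product and split off the connected component $\mathcal C$ covering $i$. A group used by $\mathcal C$ has no member supported outside $\operatorname{supp}\mathcal C$. Independence then gives
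$$Z_D=Z_{D\setminus i}+\sum_{\mathcal C}\mathbb E\Big[\prod_{g\in\mathcal C}g\Big]\,Z_{D\setminus\operatorname{supp}\mathcal C}.$$
By induction, $|Z_{D\setminus\operatorname{supp}\mathcal C}/Z_{D\setminus i}|\le2^{|\operatorname{supp}\mathcal C|}$. Applying (4) with $a_g=2^{|A_g|}\|g\|_\infty$ closes the induction. Define $\log Z$ as the sum of the principal logarithms of $Z_{[i]}/Z_{[i-1]}$. □

**Lemma 2 (Interpolation).**

*(a) There are nodes $0=s_0<\dots<s_L\le1$ whose Lagrange polynomials satisfy $|\varphi_a|\le1$ on $[0,1]$ and $|\varphi_a'(0)|\le2L^2$. For $a\ge1$, the polynomial $r_a(c)$ is divisible by $c^2$. For $a\ge1$ and complex $|c|\le1/(4L^4)$, we have $|\varphi_a(c)|\le4L^2|c|$ and $|r_a(c)|\le|c|$.*

*(b) There are weights $e_N$, indexed by the integers $4L^4\le N\le16L^8$, such that $\sum_N|e_N|\le2$ and $p(0)=\sum_Ne_Np(1/N)$ for every polynomial $p$ of degree at most $L^2$.*

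*Proof.* (a) Choose the nodes to maximize the absolute Vandermonde determinant on $[0,1]$. Maximality gives $s_0=0$ and $|\varphi_a|\le1$. Markov's polynomial inequality gives $|\varphi_a^{(k)}(0)|\le(2L^2)^k$. For $a\ge1$ we have $\varphi_a(0)=0$, and the remaining claims follow from the Taylor series.

(b) Put $N_0=4L^4$, and let $\|p\|$ be the maximum of $|p|$ on $[0,1/N_0]$. Every point of this interval lies within $N_0^{-2}$ of a node. Markov's inequality gives $|p'|\le2L^4N_0\|p\|$. Hence $\|p\|\le\max_N|p(1/N)|+\|p\|/2$. So $p(0)$ is a linear functional of the node values with norm at most $2$, and Hahn–Banach supplies the weights. □

## B Full Proof of Theorem 1

Identify $B$ with $[n]$, and call its positions *sites*. Until Appendix B.6, states are elements of $\overline{\mathcal V}^n$ and the context outside $B$ is fixed. Extend $F_A$ by zero to states in which some site of $A$ is masked. Introduce a parameter $t$:
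$$F^t=\sum_{|A|\ge2}t^{|A|}F_A,\qquad u_j(a;x)=F^t(x\odot_ja)-F^t(x)\quad(j\in M(x)).$$
The algorithm runs at $t=1$. For now, suppose that an evaluation returns the values $u_j$ exactly. We will use the following symmetry, valid for distinct masked sites $i,j$:
$$u_j(a;x\odot_ia')-u_j(a;x)=u_i(a';x\odot_ja)-u_i(a';x).\tag{5}$$

### B.1 Protocols and systems

A *probe* of width $m$ and gain $\beta$ uses $m$ evaluations. For each $\ell\le m$, site $j$ submits a symbol $x_j^\ell\in\overline{\mathcal V}$, a token $a_j^\ell\in\mathcal V$ and a coefficient $c_j^\ell\in\{-1,0,1\}$. The coefficient must be zero unless $x_j^\ell=\mathtt{MASK}$. The sites then receive independent signs $y_j\in\{\pm1\}$ with means $\beta v_j$, where
$$v_j=\sum_\ell c_j^\ell\,u_j(a_j^\ell;x^\ell).$$

A *protocol* is a fixed sequence of probes $e=1,\dots,b$. The sites hold independent private seeds. A site's submissions are functions of its own seed and its own earlier signs, and these functions do not depend on $t$. Finite seeds suffice for all protocols below.

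The *record* $z_j$ consists of the seed and signs of site $j$. Let $\rho_j$ be the law of the seed together with independent uniform signs. The records have joint law
$$\prod_j\rho_j(z_j)\prod_{j,e}(1+\beta y_j^ev_j^e).\tag{6}$$

A *system* is a law $\nu\propto e^{W(z)}\prod_j\rho_j(z_j)$ of one of two kinds.

- In the *base system*, $z\in\mathcal V^n$ and $W=F^t$.
- In the system of a protocol, $z$ is the tuple of records and $W=\sum_{j,e}\log(1+\beta y_j^ev_j^e)$.

In both cases we also allow the site laws $\rho_j$ to be replaced by arbitrary laws, keeping the same $W$. An *observable* is a tuple of real functions $w_j(z_j)$.

Through Appendix B.4, $t$ is real and close to zero. We write $f\equiv g$ if $f-g=O(t^{L+1})$ as $t\to0$. This is an exact equality of Taylor coefficients, so no uniformity in $n$ is needed.

**Locality.** Replace $t^{|A|}$ by a separate variable $t_A$. In any expectation or cumulant, the coefficient of a monomial is unchanged if we set $F_A=0$ for every $A$ absent from that monomial. A monomial of order at most $L$ in $t$ involves sets that cover at most $L$ sites. Once the other terms are removed, the uncovered sites interact with nothing. In particular, in every system,
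$$\kappa_T(w)\equiv0\qquad\text{whenever }|T|>L.\tag{7}$$

### B.2 Estimating the energy of one site

Fix a system and a configuration $z$, with each site holding its own $z_j$. Some sites are *active*, and each active site holds a candidate $\zeta$ for its next value.

**Lemma 3 (Energy estimator).** *There is a routine of at most $3L^4$ probes in which every active site outputs a number in $[-1/16,1/16]$. If $i$ is the only active site, its expected output is $\equiv H(\zeta)$. Here $H(\zeta)=O(t)$, and $H(\zeta)-W(z\text{ with }z_i=\zeta)$ does not depend on $\zeta$.*

*For the base system, the routine has width $1$ and gain $16$. For a protocol with $b$ probes of width $m$ and gain $\beta$, it has width $2bm$ and gain $\beta'=300bL^3\beta$.*

*Proof.* Active sites submit $\mathtt{MASK}$ throughout. In the base system, inactive sites submit $z_j$. Site $i$ obtains a sign with mean $16u_i(\zeta;x)$ and divides it by $16$.

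Now consider the system of a protocol, and index all its $bm$ evaluations by $\ell$. Regard the coefficients of probe $e$ as a vector $(c_j^{e,\ell})_\ell$ that vanishes outside that probe. Let $x^\ell$ be the state specified by the current records, with the active sites masked. Compute $v_j^e$ at these states. Tildes mark the submissions and signs specified by $\zeta$.

Suppose $i$ is the only active site. Inserting its candidate changes $v_j^e$ by an amount $\Delta_j^e$. By (5),
$$\Delta_j^e=\sum_{\ell:\ \tilde x^\ell\ne\mathtt{MASK}}c_j^{e,\ell}\big[u_i(\tilde x^\ell;x^\ell\odot_ja_j^\ell)-u_i(\tilde x^\ell;x^\ell)\big].\tag{8}$$
Thus the effect of $i$ on $j$ can be measured at $i$. Put $\tilde v^e=\sum_\ell\tilde c^{e,\ell}u_i(\tilde a^\ell;x^\ell)$, and take
$$H(\zeta)=\sum_e\log(1+\beta\tilde y^e\tilde v^e)+\sum_{j\ne i}\sum_e\log\frac{1+\beta y_j^e(v_j^e+\Delta_j^e)}{1+\beta y_j^ev_j^e}.\tag{9}$$

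*The first sum.* Site $i$ chooses $e$ uniformly and obtains $L$ signs with mean $\beta'\tilde v^e$. The product of the first $k$ signs has mean $(\beta'\tilde v^e)^k$. Substitute these products into the degree-$L$ Taylor polynomial of the logarithm, and multiply by $b$. The result has the required mean modulo $t^{L+1}$, and its magnitude is at most $2b\beta/\beta'$.

*The second sum.* Since $v_j^e$ and $\Delta_j^e$ are $O(t)$, this sum is
$$\equiv\sum_{r\ge0,\ k\ge1,\ r+k\le L}\frac{(-1)^{r+k+1}}{r+k}\binom{r+k}{k}\Big(\frac\beta{\beta'}\Big)^{r+k}T_{r,k},$$
where
$$T_{r,k}=\sum_{j\ne i}\sum_e(y_j^e)^{r+k}(\beta'v_j^e)^r(\beta'\Delta_j^e)^k.$$
We estimate each $T_{r,k}$ as follows.

1. Each inactive site $j$ chooses $e_j$ uniformly. It obtains $r$ signs with mean $\beta'v_j^{e_j}$. Let $\sigma_j$ be their product times $(y_j^{e_j})^{r+k}$.
2. Fix $\varsigma\in\{\pm1\}$ and $a\in[L]$. Each inactive site with $\sigma_j=\varsigma$ *fires* independently with probability $s_a$. Form $x^{\ell,+}$ from $x^\ell$ by writing $a_j^\ell$ at every firing site with $c_j^{e_j,\ell}=1$. Form $x^{\ell,-}$ in the same way for coefficient $-1$.
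3. Using $k$ probes at these same states, site $i$ obtains $k$ signs with mean $\beta'D$, where
$$D=\sum_{\ell:\ \tilde x^\ell\ne\mathtt{MASK}}\big[u_i(\tilde x^\ell;x^{\ell,+})-u_i(\tilde x^\ell;x^{\ell,-})\big].$$
Call their product $P_{\varsigma,a}$.
4. After steps 2 and 3 have been run for all $\varsigma$ and $a$, site $i$ outputs $b\sum_{\varsigma,a}\varsigma\,\varphi_a'(0)P_{\varsigma,a}$.

Condition on step 1, and consider $\mathbb E(\beta'D)^k$ as a function of the firing probability $s$. Modulo $t^{L+1}$, $D^k$ is a sum of terms that each depend on at most $L$ sites. So this function is a polynomial of degree at most $L$ in $s$, modulo $t^{L+1}$.

If no site fires, then $D=0$. If only $j$ fires, then $D=\Delta_j^{e_j}$ by (8). The polynomial therefore vanishes at zero, and its derivative there is $\sum_{j:\,\sigma_j=\varsigma}(\beta'\Delta_j^{e_j})^k$. By interpolation, the conditional mean of the output is $\equiv b\sum_j\sigma_j(\beta'\Delta_j^{e_j})^k$. Averaging over step 1 gives $T_{r,k}$.

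Each such estimator uses at most $2L^2$ probes and has magnitude at most $4bL^3$. The whole routine uses at most $2L^4+L$ probes. Its output has magnitude at most
$$2b\beta/\beta'+4bL^3\sum_{p\ge1}(2\beta/\beta')^p\le18bL^3\beta/\beta'<1/16.$$
The same rules apply when several sites are active, and the magnitude bound still holds. □

The number of probes in Lemma 3 does not depend on $b$, because each site examines only one randomly chosen probe of its record at a time.

### B.3 Single-site marginals

**Lemma 4 (Heat-bath update).** *There is a routine of $O(L^6)$ probes in which each active site replaces its value, using $2L+2$ independent draws from its site law. The site laws are used only through these draws. If $i$ is the only active site, the law of its new value is $\equiv\nu(\cdot\mid z_{-i})$.*

*Proof.* The desired law is $g\rho_i$, where
$$g(\zeta)=\frac1{1+v(\zeta)},\qquad v(\zeta)=\mathbb E_{\zeta^*\sim\rho_i}\big[e^{H(\zeta^*)-H(\zeta)}-1\big]=O(t).$$
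Draw $\zeta^*$. Lemma 3 gives conditionally independent estimates $D_1,\dots,D_L\in[-1/8,1/8]$ of $H(\zeta^*)-H(\zeta)$. Then $\widehat v=\sum_{k=1}^LD_1\cdots D_k/k!$ has mean $\equiv v(\zeta)$, and $|\widehat v|\le1/4$.

From $L$ independent copies of $\widehat v$, form $\widehat g(\zeta)=\sum_{k=0}^L(-1)^k\widehat v_1\cdots\widehat v_k$. It has mean $\equiv g(\zeta)$, and $|\widehat g-1|\le1/3$.

Now draw $\zeta,\zeta'\sim\rho_i$. Choose $\zeta$ with probability $(1+\widehat g(\zeta)-\widehat g(\zeta'))/2$, and otherwise choose $\zeta'$. Since $\mathbb E_{\rho_i}g=1$, the probability of choosing a value $\omega$ is $\equiv2\rho_i(\omega)\cdot\frac{1+g(\omega)-1}{2}=\rho_i(\omega)g(\omega)$. □

Define a protocol $\mathsf M_N$ as follows. Each site starts from a draw of $\rho_j$, and there are $L$ sweeps. In each sweep, every site chooses a uniform slot in $[N]$. The routine of Lemma 4 is run once per slot, and the sites that chose that slot are active. Each routine uses fresh randomness. Let $z^{\rm fin}$ be the final configuration. Each site uses exactly $1+L(2L+2)$ draws from its site law.

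**Lemma 5 (Extrapolated marginals).** *For all site laws, all observables $w$ and all sites $j$,*
$$\sum_Ne_N\,\mathbb E_{\mathsf M_N}\big[w_j(z_j^{\rm fin})\big]\equiv\mathbb E_\nu w_j.$$

*Proof.* Consider a monomial in the variables $t_A$ of order at most $L$. Let $D$ consist of $j$ and the sites that the monomial covers, so $|D|\le L+1$. By locality, we may compute its coefficient in a model where the sites in $D$ evolve on their own.

A slot with no active site in $D$ leaves their values unchanged. Given the slot choices, the coefficient therefore depends only on the ordering of $D$, with ties, in each sweep. An ordering with $p$ classes has probability $\binom Np/N^{|D|}$. This is a polynomial of degree at most $L$ in $1/N$. There are $L$ sweeps, so the coefficient is a polynomial of degree at most $L^2$ in $1/N$.

By Lemma 2(b), the weighted sum extracts its limit as $N\to\infty$. In this limit no slot has two active sites. By Lemma 4, each sweep is then $\equiv$ an exact heat-bath sweep in a random order.

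An exact sweep $P(t)$ preserves $\nu$. At $t=0$, it sends every law to $\bigotimes_j\rho_j$. Hence any signed measure $\mu$ of total mass zero satisfies $\mu P(t)=\mu(P(t)-P(0))$, and gains a factor $O(t)$. The initial discrepancy $\bigotimes_j\rho_j-\nu$ is $O(t)$. After $L$ sweeps it is $O(t^{L+1})$. □

### B.4 The response protocol

**Lemma 6 (Response).** *For every system $\nu$ there is a protocol $\mathsf R(\nu)$ with $b=L^{O(1)}$ probes, where $b$ depends only on $L$. Its width and gain are those of Lemma 3. For every observable $w$ of $\nu$, there are observables $\xi,\psi$ of its records with $\|\xi\|_\infty+\|\psi\|_\infty\le L^C\|w\|_\infty$ such that (3) holds modulo $t^{L+1}$, for all nonempty $T$ and identically in $c$.*

*Proof.* In one run of $\mathsf M_N$, let $\xi_j^N$ be the sum of $w_j(\zeta)-\mathbb E_{\rho_j}w_j$ over all draws $\zeta$ of site $j$. These variables depend only on the seeds, so they are independent and centered.

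Weighting the run by $e^{\langle\theta,\xi^N\rangle}$ and normalizing replaces the law of each draw by the law proportional to $\rho_je^{\theta_jw_j}$. Lemma 5, applied to these site laws, gives for every real $\theta$
$$\sum_Ne_N\frac{\mathbb E\big[w_j(z_j^{\rm fin})e^{\langle\theta,\xi^N\rangle}\big]}{\mathbb E\,e^{\langle\theta,\xi^N\rangle}}\equiv\frac{\mathbb E_\nu\big[w_je^{\langle\theta,w\rangle}\big]}{\mathbb E_\nu\,e^{\langle\theta,w\rangle}}.$$
Both sides are jointly analytic in $(t,\theta)$ near the origin. Fix $T\ni j$, and differentiate at $\theta=0$ once in each $\theta_i$ with $i\in T\setminus j$. This yields an identity of joint cumulants:
$$\sum_Ne_N\,\kappa\big(w_j(z_j^{\rm fin}),(\xi_i^N)_{i\in T\setminus j}\big)\equiv\kappa_T(w).\tag{10}$$

Let $\mathsf R(\nu)$ consist of independent runs of $\mathsf M_N$, one for each $N$ in Lemma 2(b) and each $a\in\{0,\dots,L\}$. Pad it to a common number $b$ of probes. With $\omega_a=\int_0^1\varphi_a$, put
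$$\xi=\sum_{N,a}s_a\,\xi^{N,a},\qquad\psi=\sum_{N,a}e_N\omega_a\,w(z^{{\rm fin},N,a}).$$
The norm bound is immediate. Cumulants are multilinear, and they add over independent runs. For $|T|\le L$, (10) therefore gives
$$\frac{\mathrm d}{\mathrm dc}\Big|_{c=0}\kappa_T(\xi+c\psi)\equiv|T|\sum_a\omega_as_a^{|T|-1}\,\kappa_T(w)=\kappa_T(w).$$
The last step uses exactness of the quadrature for $s^{|T|-1}$.

The polynomial $p(c)=\kappa_T(\xi+c\psi)$ has degree at most $L$, and $p(0)=0$. So $cp'(0)-p(c)=\sum_{a\ge1}r_a(c)p(s_a)$, which is (3). For $|T|>L$, all terms of (3) are $\equiv0$ by (7). □

Let $\nu_0$ be the base system. Define $\mathsf R_{k+1}=\mathsf R(\nu_k)$, and let $\nu_{k+1}$ be the law (6) of its records. The widths and gains obey
$$m_{k+1}=2bm_k,\qquad\beta_{k+1}=300bL^3\beta_k,\qquad m_1=1,\quad\beta_1=16.$$
All of them are $L^{O(\log L)}$ for $k\le K$.

### B.5 Generating one observation

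**Lemma 7 (Cancellation).** *Suppose (2) holds with $\alpha=Q_L^{-1}$ and $C_1$ is large enough. For any site laws $\rho_j$, let $X$ follow the base system at $t=1$. Then steps 2.1–2.3 of Algorithm 1 use $L^{O(\log L)}$ evaluations. The law of $Y$ is within total variation distance $2n2^{-L}$ of*
$$y\mapsto2^{-n}\,\mathbb E\prod_j\big(1+\tau y_jf(X_j)\big).$$

*Proof.* **Step 1: matching Taylor coefficients.** Give the level-$0$ tasks the coefficients $\varphi_a(\eta t)$, which are the algorithm's coefficients at $t=1$. By interpolation and (7),
$$\kappa_T(\eta tf)\equiv\sum_{a=1}^L\varphi_a(\eta t)\,\kappa_T(s_af).$$
Apply (3) to every task at levels $0,\dots,K-1$. By Lemma 2(a), level-$k$ coefficients are polynomials in $t$ divisible by $t^{2^k}$. Since $2^K>L$, the level-$K$ terms are $\equiv0$. The runs are independent, so $\kappa_T(V)\equiv\kappa_T(\eta tf)$ for all nonempty $T$.

Moments of distinct coordinates are polynomials in these cumulants. Hence, for every $y\in\{\pm1\}^n$,
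$$P(t):=\mathbb E\prod_j(1+\gamma y_jV_j)\ \equiv\ \mathbb E_{\nu_0}\prod_j\big(1+\tau t\,y_jf(X_j)\big)=:P^*(t).\tag{11}$$

**Step 2: extending to a disc.** Formula (6) defines $P(t)$ for complex $t$. For $|t|\le2$, Lemma 2(a) bounds all task coefficients by $1/(4L^4)$. Level $k$ has $L^{k+1}$ tasks, with observables bounded by $L^{Ck}$. Therefore $|V_j|\le L^{CK}$. Fix $\gamma=L^{-CK}/12$, so that $|\gamma V_j|\le1/12$.

Apply Lemma 1, taking the variable at site $j$ to be all of its records under the product reference law. Each factor $1+\gamma y_jV_j$ is a group supported on one site. It contributes at most $1/4$ to the hypothesis.

Each probe and each site $j$ give a group with one term for every $A\ni j$. That term is bounded by $\beta_Km_K2^{|A|}\|F_A\|_\infty$. If there are $b_{\rm tot}$ probes in all, these groups contribute at most
$$b_{\rm tot}\beta_Km_K\max_i\sum_{A\ni i}|A|\,6^{|A|}\|F_A\|_\infty\le b_{\rm tot}\beta_Km_K\,\alpha.$$
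The prefactor is $L^{O(\log L)}$, so this is at most $1/4$ when $C_1$ is large. In particular, all sign means lie in $[-1,1]$ at $t=1$. Lemma 1 gives $|\log P(t)|\le n\log2$ for $|t|\le2$.

Writing $e^{t^{|A|}F_A}=1+(e^{t^{|A|}F_A}-1)$ expresses $P^*(t)$ as a ratio of two quantities that are also covered by Lemma 1.

**Step 3: comparison at $t=1$.** The function $\log P-\log P^*$ is analytic on $|t|\le2$ and bounded there by $3n\log2$. By (11), it vanishes to order $L+1$ at zero. The Schwarz lemma gives
$$|\log P(1)-\log P^*(1)|\le3n(\log2)\,2^{-L-1}\le2n2^{-L}.$$
This holds for every $y$, and $\Pr(Y=y)=2^{-n}P(1)$. The total variation bound follows. The number of evaluations is at most $b_{\rm tot}m_K$. □

### B.6 Proof of Theorem 1

**Exact values.** Consider an ideal experiment in which $X$ is drawn from the base system. In each repetition, the signs $Y_j$ are drawn independently with means $\tau f(X_j)$. Given earlier repetitions, the posterior of $X$ is the base system with the site laws updated as in step 2.4. The interaction $F$ does not change.

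Lemma 7 holds for all site laws. So we can couple the algorithm with this experiment, failing with probability at most $2n2^{-L}$ per repetition. By Hoeffding's inequality, each majority in the experiment is wrong with probability at most $e^{-L}$. If decoding gives an invalid index, the algorithm outputs an arbitrary token.

There are $\bar s\,L^{O(\log L)}$ repetitions. For $L\ge L_0$, the total error is at most $\bar sn2^{-L/2}$, and the number of evaluations is $\bar s\,L^{O(\log L)}$.

**Estimated scores.** Let $(x,y)$ be the input state with $y\in\overline{\mathcal V}^B$ written into it. Möbius inversion gives functions $g_j$ with
$$G(x,y)=G(x)+\sum_{j\in U(y)}g_j(y_j)+F^1(y).$$
Thus $\log\widehat p_j(a\mid x,y)$ is within $3\delta$ of $g_j(a)+u_j(a;y)$. Also, $u_j$ vanishes at the fully masked block.

The algorithm uses $\log\widehat p_j(a\mid x,y)-\log\widehat p_j(a\mid x)$ in place of $u_j(a;y)$, and clips sign means to $[-1,1]$. The error in $u_j$ is at most $6\delta$. Each sign can therefore be coupled with its ideal version except with probability $3\beta_Km_K\delta$.

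Finally, the initial site laws satisfy $|\log\rho_j-g_j|\le3\delta$. Up to normalization, the log-density of the base system is within $(3n+1)\delta$ of that of the true conditional law. These laws are at distance at most $8n\delta$. Summing the errors and increasing $C_1$ proves the theorem. □

## C Proof of Corollary 1

Put $\alpha=Q_L^{-1}$ and $p=\alpha/(400\chi)$. Select each unassigned position independently with probability $p$. Define the load of a selected position $i$ as the sum of $10^{|A|}I_A(G)$ over fully selected sets $A\ni i$ with $|A|\ge2$. Given that $i$ is selected, its expected load is at most
$$\sum_{k\ge2}10^k(\chi p)^{k-1}\le200\chi p=\alpha/2.$$
Let the selected positions with load at most $\alpha$ form a block. Discarding the others can only lower loads. Since $\|F_A\|_\infty\le I_A(G)$ in every context, this block is $\alpha$-weak.

By Markov's inequality, each unassigned position joins the block with probability at least $p/2$. After $\lceil(2/p)\log(2d)\rceil$ repetitions, all positions are assigned with probability at least $1/2$. This proves existence.

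Now apply Algorithm 1 to the blocks in order, starting from the fully masked state. Exact block samples would give $q_0$ by the chain rule. By Theorem 1, the total error is at most $d\bar s(2^{-L/2}+Q_L\delta)\le\varepsilon+dQ\delta$. The number of evaluations is $O(\chi\bar sQ_L^2\log(2d))\le\chi Q$. □

## D Proof for the Ising Example

We prove Proposition 1. Take $k=\lfloor d/n\rfloor$ disjoint cliques of size $n$, with couplings $\beta_0/n$ for a small absolute constant $\beta_0$. Any remaining spins are isolated. We test the statistic $\sum_{v=1}^k\Sigma_v^2/n$, where $\Sigma_v$ is the sum of the spins in clique $v$.

**A convex potential.** Suppose a clique has $r$ masked spins and visible sum $m$. Let $g_r(m)$ be the conditional expectation of $\Sigma_v^2/n$. Let $R$ be a sum of $r$ uniform signs, and put $f_r(b,h)=\log\mathbb E\,e^{hR+bR^2/(2n)}$. Then
$$g_r(m)=2\,\partial_b\Big[\frac{bm^2}{2n}+f_r(b,bm/n)\Big]_{b=\beta_0},$$
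which defines $g_r$ for real $|m|\le n$.

By Lemma 1, $f_r$ is analytic and $O(n)$ on a fixed complex neighborhood of the origin. Cauchy's estimates give $g_r''=(2+O(\beta_0))/n$ and $g_n(0)\le C$. Note that $g_n(0)$ is the susceptibility of a clique. The function $g_r$ is even and nonnegative, so for small $\beta_0$,
$$1/n\le g_r''\le3/n,\qquad|g_r'(m)|\le3|m|/n,\qquad g_r(m)\ge m^2/(2n).\tag{12}$$

**Each parallel step lowers the potential.** By the Hubbard–Stratonovich identity, the masked spins of a clique are a mixture of i.i.d. spins. The expectation of a convex function of a binomial variable is convex in the success probability. By Jensen's inequality, drawing $s$ spins independently cannot increase the expectation of a convex function of their sum.

Apply this to $g_{r-s}(m)-m^2/(2n)$. The expected potential falls by at least $s(s-1)/(2n)$ times the conditional covariance of two masked spins.

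That covariance is at least $c/n$. Indeed, by FKG it is at least its average after all other spins are fixed. The remaining pair then has coupling $\beta_0/n$ and bounded fields.

So the potential is a supermartingale, with drift at most $-cs(s-1)/n^2$. If $N\le n/2$, then $\sum s(s-1)\ge n^2/N-n\ge n$ on every path. The total drift over all cliques is at most $-ck/n$.

**Fluctuations.** Let $g$ be the current potential of a clique, and let $\bar m$ be the conditional mean of its new visible sum. By (12) and the supermartingale property, $\bar m^2\le2ng$. The bound on $g_r'$ shows that the increment has conditional variance at most
$$C(s\bar m^2+s^2)/n^2\le Cs(g+1)/n.$$
Include the policy's seed in the initial σ-field. The time just before a given spin is revealed is then a stopping time. Optional stopping gives $\mathbb E\sum_{\rm steps}sg\le n\,g_n(0)$. Increments in different cliques are conditionally independent. Hence the martingale part of the total potential has variance at most $Ck$.

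Revealing one spin at a time samples $q_0$ exactly. It has zero drift and obeys the same variance bound. By Chebyshev's inequality, the threshold $kg_n(0)-ck/(2n)$ distinguishes the two laws, with each error probability at most $Cn^2/k$. This is at most $1/4$ for $n=\lfloor c'd^{1/3}\rfloor$ with $c'$ small. □

## E Proof of Theorem 2

Constants in this appendix may depend on $\chi$ and $\bar J$. We may assume $\delta\le1/Q$, since otherwise the error bound is trivial. Put $L=\lceil C\log(d/\varepsilon)\rceil$.

Griffiths' inequalities give $\mathbb E_{h=0}[\sigma_i\sigma_j]\ge\tanh J_{ij}\ge J_{ij}/(1+\bar J)$. So all row sums of $J$ are at most $\lambda=(1+\bar J)\chi$.

**Lemma 8 (Weak Ising blocks).** *Suppose $\max_{i\in B}\sum_{j\in B}J_{ij}\le a$, where $a$ is below a small absolute constant. Then $B$ is $Ca$-weak at every state $x$ with $M(x)=B$.*

*Proof.* Take $G=G_0$, and absorb the visible spins into the fields. Up to constant and single-site terms, $G_0(x,y)$ equals $\log Z(y)$, where
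$$Z(y)=\mathbb E\prod_{\{i,j\}\subseteq B}e^{J_{ij}\sigma_i\sigma_j}.$$
Here the spins are independent. They are fixed to $y$ on $U(y)$, and follow their fields elsewhere.

Expanding each factor as $1+(e^{J_{ij}\sigma_i\sigma_j}-1)$ writes $Z(y)$ as a polymer partition function on disjoint sets $\Gamma\subseteq B$. The weight of $\Gamma$ depends only on $y_\Gamma$. It is bounded by $w(\Gamma)$, the sum of $\prod2J_{ij}$ over connected graphs on $\Gamma$. Put $\bar w(\Gamma)=21^{|\Gamma|}w(\Gamma)$. Applying (4) with edge weights $2(21e)^2J_{ij}$ gives
$$\vartheta:=\max_i\sum_{\Gamma\ni i}\bar w(\Gamma)e^{|\Gamma|}\le Ca\le1.$$

We use the cluster expansion in the following form (Friedli & Velenik, 2017, Theorem 5.4). When $\vartheta\le1$, the expansion of the logarithm converges absolutely for all weights bounded by $\bar w$. Moreover, the clusters covering any given site, weighted by $\bar w$, have total absolute weight at most $\vartheta$.

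Group clusters by their union $D$. This gives $\log Z(y)=\sum_DH_D(y_D)$ with $\sum_{D\ni i}21^{|D|}\|H_D\|_\infty\le\vartheta$. For $|A|\ge2$, we have $\|F_A\|_\infty\le2^{|A|}\sum_{D\supseteq A}\|H_D\|_\infty$. Since $\sum_{A\subseteq D}20^{|A|}=21^{|D|}$, condition (2) holds with $\alpha=\vartheta$. □

**Lemma 9 (Finding the partition).** *With $(LQ_L)^{O(1)}$ evaluations, we can find a partition into $(LQ_L)^{O(1)}$ blocks such that, with probability at least $1-\varepsilon/3$, each block is $Q_L^{-1}$-weak whenever its complement is visible.*

*Proof.* Put $\upsilon=c/(LQ_L)$ and $p=\upsilon/(12\lambda)$. Draw $x$ by masking each position with probability $p$ and giving the others uniform signs. Encode a mask by $0$.

For masked $j$, let $\ell_j(x)=\frac12\log\frac{p_j(+\mid x)}{p_j(-\mid x)}$. It lies between the extreme values of the local field at $j$, so
$$\Big|\ell_j(x)-h_j-\sum_iJ_{ij}x_i\Big|\le\sum_{i\in M(x)}J_{ij}.$$
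For $i\ne j$, consider
$$Z_{ij}=\frac{\mathbf 1\{j\in M(x)\}\;x_i\,\big(\ell_j(x)-\ell_j(-x)\big)}{2p(1-p)}.$$
It satisfies $|Z_{ij}|\le2\lambda/p$ and $|\mathbb EZ_{ij}-J_{ij}|\le p\lambda=\upsilon/12$. Using $\widehat p$ changes it by at most $2\delta/p\le\upsilon/12$.

Two evaluations give all the $Z_{ij}$. By Hoeffding's inequality, averaging $O(\upsilon^{-4}L)$ copies estimates every $J_{ij}$ within $\upsilon/4$, except with probability $\varepsilon/6$.

Join $i<j$ when the estimate exceeds $\upsilon/2$. On the good event, this graph contains every pair with $J_{ij}\ge\upsilon$ and has degree at most $4\lambda/\upsilon$. If its degree is larger, return the one-block partition. Otherwise color it greedily, and refine the colors by independent uniform labels from a set of size $\lceil\lambda/\upsilon\rceil$.

Given the label of $i$, its coupling to its own block is a sum of independent terms in $[0,\upsilon]$, with mean at most $\upsilon$. It exceeds $L\upsilon$ with probability at most $e^{2-L}$. A union bound and Lemma 8 finish the proof. □

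The next lemma follows the entropy conservation argument of Chen & Eldan (2022). See also Bauerschmidt & Dagallier (2024) and Caputo et al. (2025).

**Lemma 10 (Block Gibbs sampling mixes).** *For any partition into $k$ blocks, resampling a uniformly chosen block from its exact conditional law multiplies $\mathrm{KL}(\,\cdot\,\|q_0)$ by at most $1-e^{-2\lambda\chi}/k$.*

*Proof.* Put $P=J+\lambda I$, so that $0\preceq P\preceq2\lambda I$. Observe $Y_s=sP^{1/2}X+B_s$, where $B_s$ is Brownian motion. Let $\mu_s$ and $\pi_s$ be the posteriors of $X$ under the prior $q_0$ and an arbitrary prior $\pi$.

For $s\le1$, $\mu_s$ is a ferromagnet with couplings $(1-s)J$. Under any external field, its covariances lie between zero and the zero-field correlations (FKG; Ding et al., 2023). By Griffiths' inequalities, its covariance matrix has norm at most $\chi$ under every field. The variational formula for KL then gives
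$$\|\mathbb E_{\pi_s}X-\mathbb E_{\mu_s}X\|_2^2\le2\chi\,\mathrm{KL}(\pi_s\|\mu_s).$$
Let $\phi(s)$ be the mean of $\mathrm{KL}(\pi_s\|\mu_s)$ when $X\sim\pi$. The chain rule and Girsanov's theorem give
$$\phi'(s)=-\tfrac12\,\mathbb E\big\|P^{1/2}(\mathbb E_{\pi_s}X-\mathbb E_{\mu_s}X)\big\|_2^2\ge-2\lambda\chi\,\phi(s).$$
Thus $\mathrm{KL}(\pi\|q_0)\le e^{2\lambda\chi}\phi(1)$.

For a block $B$, let $D_B$ be the conditional divergence between the two laws of $X_B$ given $X_{-B}$. The measure $\mu_1$ is a product. By tensorization, $\phi(1)$ is at most the sum over blocks of the conditional divergences of $X_B$ given $(X_{-B},Y_1)$. Each of these is at most $D_B$ by the chain rule, since the channel from $X$ to $Y_1$ is the same under both priors.

Resampling $B$ lowers the divergence by exactly $D_B$. Convexity of KL completes the proof. □

*Proof of Theorem 2.* Take the partition of Lemma 9, with $k\le d$ nonempty blocks. Initialize each spin to its more likely value under $\widehat p_j$ at the fully masked state. This value has true marginal probability at least $1/3$.

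All conditional log-odds of a spin lie in an interval of length $4\lambda$. So every conditional probability of the chosen value is at least $e^{-4\lambda}/3$. The initial divergence is therefore at most $d(4\lambda+2)$.

By Lemma 10 and Pinsker's inequality, $T=O(k\log(d/\varepsilon))$ exact block updates give error at most $\varepsilon/3$. Replacing each update by Algorithm 1 adds at most $Td(2^{-L/2}+Q_L\delta)$. For our choice of $L$, this is at most $\varepsilon/3+dQ\delta$. Including the failure probability in Lemma 9 gives the stated error. The total number of evaluations is $(LQ_L)^{O(1)}\le Q$. □

## F Proof for Masked Language Models

We prove Theorem 3. Constants here may depend on $\Lambda$. Let $x^{<j}$ be $x$ with all positions from $j$ onward masked, and define
$$G(x)=\sum_{j\in U(x)}\log\widehat p_j(x_j\mid x^{<j}).$$
The chain rule gives $\|G-G_0\|_\infty\le d\delta$. It remains to bound the interactions of $G$.

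**Majorants.** Associate with each node $v$ a power series $\tilde v$ with nonnegative coefficients. An input node $r$ receives its own variable $\zeta_r$. At other nodes, replace the weights by their absolute values, and replace each $\Phi(v_1,\dots,v_q)$ by $\prod_{l\le q}(1-\Lambda\tilde v_l)^{-1}-1$.

By condition 1 and induction on depth, $\tilde v$ dominates the nonconstant Taylor coefficients of $v$ at every point of the input cube.

When its arguments are at most $1/(2\Lambda^2)$, a replaced term has partial derivatives at most $4\Lambda$. Set all variables to $\zeta_0=(4\Lambda^3)^{-\Lambda}/(2\Lambda^2)$. The first bound in condition 2 gives $\tilde v\le1/(2\Lambda^2)$ at every node. The second bound and the chain rule give $\sum_v\partial\tilde v/\partial\zeta_r\le C$ for every input $r$.

**Mixed differences.** For each position in $A$, interpolate its input nodes linearly between their masked and visible values. Then $\Delta_Av$ is the integral of a mixed derivative. Hence $I_A(v)$ is at most $2^{|A|}$ times the sum of those coefficients of $\tilde v$ that use exactly one input from each position of $A$. For every $k\ge1$, this gives
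$$\sum_{|A|=k}I_A(v)\le C^k\quad\text{for each }v,\qquad\sum_v\sum_{A\ni i,\ |A|=k}I_A(v)\le C^k\quad\text{for each }i.\tag{13}$$

Let $v_{j,a}$ be the node computing $\log\widehat p_j(a\mid\cdot)$. The $j$th summand of $G$ has $A$-interaction at most $\max_aI_A(v_{j,a})$ if $j\notin A$. If $j\in A$, the bound is $\max_aI_{A\setminus j}(v_{j,a})$.

Sum over $j$ and over sets $A\ni i$ of size $k\ge2$. Use the first bound in (13) for $j=i$, and the second otherwise. This yields
$$\sum_{A\ni i,\ |A|=k}I_A(G)\le C^k+(1+S)C^{k-1}\le\chi^{k-1}$$
for some $\chi$ depending only on $\Lambda$ and $S$.

Assumptions 2.1 and 2.2 therefore hold with $d\delta$ in place of $\delta$. The function $G$ depends only on the network, so Corollary 1 proves the theorem. □
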